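\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{\LARGE\bf An Elementary Analysis of Zeroth-Order Hierarchical
Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method ZO-HFL of Qiu, Kim, and Yousefian solves a nonsmooth, nonconvex
bilevel model of heterogeneous federated learning. We give a short,
self-contained proof of its rate and complexity guarantees. The bias, the
variance, and the smoothness constant are all bounded by the Cauchy--Schwarz
inequality and the isotropy of a random unit vector. No concentration or
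Poincar\'e inequality is used. The original statement needs a correction: a
one-dimensional example shows that its $\mathcal O(1/\sqrt R)$ error bound
after $R$ rounds is false for the prescribed diminishing stepsize. For that
stepsize we prove the sharp rate $\ln R/\sqrt R$. For a constant stepsize we
recover the claimed error bound and both claimed complexities, and we lower the
dimension factor in the leading term of the communication complexity from $n^4$
to $n^2$.
\end{abstract}

\section{Introduction}
In federated learning, clients with different data often need different models.
Qiu, Kim, and Yousefian \cite{QKY} allow for this by coupling a server model
$x$ to $m$ client models through the problem
\begin{align}\label{prob}
\begin{split}
&\min_{x\in\R^n}\ f_1(x)+\tfrac1m\textstyle\sum_{i=1}^m f_2(x,y_i(x))\\
&\text{ s.t. }\ y_i(x)=\arg\min_{y\in Y_i(x)}h_i(x,y),\quad i\in[m],
\end{split}
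\end{align}
where $f_1(x)=\E[\tilde f_1(x,\xi)]$ and
$h_i(x,y)=\E[\tilde h_i(x,y,\zeta_i)]$. Their method, {\bf ZO-HFL}, takes
inexact zeroth-order steps on a smoothed objective $f^\eta$. Their main result
\cite[Theorem~1]{QKY} asserts a mean squared client error of $\mathcal O(1/H)$
after $H$ local steps, and a mean squared gradient norm of
$\mathcal O(1/\sqrt R)$ after $R$ rounds. It deduces that accuracy $\epsilon$
costs $\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(\epsilon^{-3})$ steps
per client.

Most of the work in \cite{QKY} concerns the dependence on $n$. The variance is
bounded by integrating L\'evy's concentration inequality, an approach due to
Shamir \cite{Shamir}. The smoothness constant is imported from \cite{YNS} as a
ratio of double factorials and then estimated by Wallis integrals. We know of
no other proof of the theorem, but one step has a known shortcut: Akhavan et
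al.\ \cite{ACPT} replace concentration by the Poincar\'e inequality on the
sphere (see also \cite{Loginov}). That route still quotes the spectral gap of
the sphere. This suggests a question: {\it Can the guarantees be proved from
calculus alone, with no loss in the dimension?}

This note makes three contributions. (i) We answer the question affirmatively.
Two short estimates on the sphere (Lemma~\ref{lem:sphere}) replace all of the
tools above and yield a single descent inequality, from which every server
guarantee follows. (ii) The same estimates save a factor $n$ in the squared
bias, which improves both complexities. (iii) We show that
\cite[Theorem~1]{QKY} cannot be proved exactly as printed. With the server
stepsize $c/\sqrt{r+1}$, a factor $\ln R$ is unavoidable
(Proposition~\ref{prop:lower}). We prove the matching upper bound for that
stepsize, and the bound without a logarithm for a constant stepsize.
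Remark~\ref{rem:compare} lists the differences between the two statements.

The underlying ideas have precedents. Lemma~\ref{lem:sphere}(ii) adapts the
Gaussian rotation argument of Maurey and Pisier \cite{Pisier} to antipodal
points of the sphere. Testing against one direction, as in
Lemma~\ref{lem:sphere}(i), is used for Gaussian smoothing in \cite{Bubeck}, and
a bias of order $\sqrt n$ under bounded oracle errors appears in
\cite{Dvinskikh,Gasnikov}. The descent computation is that of Ghadimi and Lan
\cite{GL}, in the biased form of Ajalloeian and Stich \cite{AS}. The induction
for the clients is classical \cite{NJLS}. Our counterexample uses noise to lift
the iterates onto plateaus, as Drori and Shamir \cite{DS} do in high dimension.
Related one-dimensional logarithmic lower bounds, for the last iterate on
convex problems, appear in \cite{BCCP,BCC}; the construction in \cite{BCCP}
also uses rare large samples. No result of these papers is assumed below.

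\noindent{\bf Notation.} The norm is Euclidean, $[m]=\{1,\dots,m\}$, and
$\mathbb B$ and $\mathbb S$ are the unit ball and sphere of $\R^n$. The
projection onto a closed convex set $C$ is the nonexpansive map $\Pi_C$. A
$C^1$ function $h$ is $\ell$-smooth if $h(y)-h(x)-\nabla h(x)^\top(y-x)$ is
always at most $\frac\ell2\|y-x\|^2$, and $\mu$-strongly convex if it is always
at least $\frac\mu2\|y-x\|^2$. To \emph{mollify} is to convolve with smooth
probability densities whose supports shrink to $0$. This preserves both
properties, as well as Lipschitz constants. The approximations converge
uniformly if $h$ is Lipschitz, and their gradients converge pointwise if $h$ is
$C^1$. For a fixed $\eta>0$ and $u$ uniform on $\mathbb B$, we put
\[
h^\eta(x)\triangleq\E[h(x+\eta u)],\qquad
\delta_h(x,v)\triangleq h(x+\eta v)-h(x-\eta v).
\]

\section{Assumptions and Algorithm Outline}
Write $F_i(x)\triangleq f_2(x,y_i(x))$. We need only the following part of
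\cite[Assumption~1]{QKY}.

\begin{assumption}\label{as:main}
For every $i\in[m]$ and $x\in\R^n$:

\noindent(i) $F_i$ is $L_0$-Lipschitz and $f_2(x,\cdot)$ is $L_y$-Lipschitz.

\noindent(ii) $h_i(x,\cdot)$ is $\ell_i$-smooth and $\mu_i$-strongly convex.
The sample $\nabla_y\tilde h_i(x,y,\zeta_i)$ has mean $\nabla_yh_i(x,y)$ and
variance at most $\sigma_i^2$.

\noindent(iii) $f_1$ is $L_1$-smooth. The sample $\nabla\tilde f_1(x,\xi)$ has
mean $\nabla f_1(x)$ and variance at most $\sigma^2$.

\noindent(iv) $Y_i(x)$ is a nonempty closed convex set.
\end{assumption}

The smoothed objective, its infimum, and its smoothness constant (see
Lemma~\ref{lem:smooth}) are
\[
f^\eta\triangleq f_1+\tfrac1m\textstyle\sum_iF_i^\eta,\qquad
f^\eta_*\triangleq\inf f^\eta,\qquad L\triangleq L_1+L_0\sqrt n/\eta .
\]
Algorithms~\ref{alg:server} and~\ref{alg:client} restate the method of
\cite{QKY}. Every direction and sample is drawn independently of all that
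precedes it.

\begin{algorithm}[htb]
\caption{{\bf ZO-HFL} \cite{QKY}, started at $x_0$}\label{alg:server}
\begin{algorithmic}[1]
\For{$r=0,\dots,R-1$}
\For{$i\in[m]$}
\State draw $v_{i,r}$ uniformly from $\mathbb S$
\State run Algorithm~\ref{alg:client} at $x_r\pm\eta v_{i,r}$ to obtain
$y_{i,r}^\pm$
\State $g_{i,r}=\frac n{2\eta}\big(f_2(x_r+\eta v_{i,r},y_{i,r}^+)
-f_2(x_r-\eta v_{i,r},y_{i,r}^-)\big)v_{i,r}$
\EndFor
\State draw $\xi_r$ and set $G_r=\nabla\tilde f_1(x_r,\xi_r)+\frac1m\sum_ig_{i,r}$
\State $x_{r+1}=x_r-\gamma_rG_r$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Local solver of client $i$ in round $r$, at the point $x$}
\label{alg:client}
\begin{algorithmic}[1]
\State choose a starting point $w_0$
\For{$t=0,\dots,H_{i,r}-1$}
\State draw $\zeta_t$ and set
$w_{t+1}=\Pi_{Y_i(x)}[w_t-\tilde\gamma_{i,t}\nabla_y\tilde h_i(x,w_t,\zeta_t)]$
\EndFor
\State output $w_{H_{i,r}}$
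\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:standing}
Two conventions of \cite{QKY} are in force throughout. First, $f_*^\eta$ and
$\E[f^\eta(x_0)]$ are finite, since otherwise the error bound says nothing.
Second, there is a constant $D_i$ with $\E\|w_0-y_i(x)\|^2\le D_i^2$ in every
call by client $i$. Such boundedness is invoked in the proof of
\cite[Proposition~1]{QKY}.
\end{remark}

\section{Convergence Analysis}
We treat the clients first, then the random directions, and finally the server.

\begin{definition}
Let $\E_r$ denote expectation given everything that happens before round $r$,
including $x_r$. Set
\[
\Delta_r\triangleq\E[f^\eta(x_r)]-f^\eta_*,\qquad
\varepsilon_{i,r}\triangleq\max_\pm\E\|y_{i,r}^\pm-y_i(x_r\pm\eta v_{i,r})\|^2,
\qquad\varepsilon_r\triangleq\tfrac1m\textstyle\sum_i\varepsilon_{i,r}.
\]
\end{definition}

\begin{proposition}\label{prop:client}
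Under Assumption~\ref{as:main}, suppose that
$\tilde\gamma_{i,t}=\frac{\tilde\gamma_i}{t+\Gamma}\le\frac{\mu_i}{2\ell_i^2}$
with $\Gamma>0$ and $\mu_i\tilde\gamma_i>\frac12$. Then the iterates of
Algorithm~\ref{alg:client} satisfy
\[
\E\|w_t-y_i(x)\|^2\le\frac{\kappa_i}{t+\Gamma},\qquad
\kappa_i\triangleq\max\Big\{\Gamma D_i^2,\
\frac{4\tilde\gamma_i^2\sigma_i^2}{2\mu_i\tilde\gamma_i-1}\Big\}.
\]
\end{proposition}
\begin{proof}
Call the left side $d_t$, and put $a=\mu_i\tilde\gamma_i$ and $s=t+\Gamma$.
Since $\mu_i\le\ell_i$, we have $1<2a\le s$ and
$\tilde\gamma_{i,t}\ell_i\le1$. The map
$T(y)=y-\tilde\gamma_{i,t}\nabla_yh_i(x,y)$ is $(1-a/s)$-Lipschitz, because
after mollification its Jacobian is symmetric with spectrum in $[0,1-a/s]$.
Optimality gives $y_i(x)=\Pi_{Y_i(x)}[T(y_i(x))]$. As the projection is
nonexpansive and the sampling error is centered,
\begin{equation}\label{eq:rec}
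d_{t+1}\le(1-a/s)^2d_t+\tilde\gamma_i^2\sigma_i^2/s^2 .
\end{equation}
The claim holds for $t=0$. If it holds for $t$, then
$(1-a/s)^2\le(1+a/s)^{-2}\le s/(s+2a)$ and $(s+1)(s+2a)\le4s^2$ give
\[
d_{t+1}\le\frac{\kappa_i}{s+2a}+\frac{(2a-1)\kappa_i}{(s+1)(s+2a)}
=\frac{\kappa_i}{s+1}.\qedhere
\]
\end{proof}

All dependence on the dimension is controlled through one identity. If $v$ is
uniform on the unit sphere of a $k$-dimensional Euclidean space, its squared
coordinates have equal means and sum to $1$. Hence, for every $p$ in that
space,
\begin{equation}\label{eq:iso}
\E[(p^\top v)^2]=\|p\|^2/k .
\end{equation}

\begin{lemma}[Two estimates on the sphere]\label{lem:sphere}
Let $v$ be uniform on $\mathbb S$.

\noindent(i) Every square-integrable real random variable $Z$, which may depend
on $v$, satisfies $\|\E[Zv]\|^2\le\E[Z^2]/n$.

\noindent(ii) If $h$ is $L_0$-Lipschitz, then
$\E[\delta_h(x,v)^2]\le2\pi^2\eta^2L_0^2/n$ for all $x$.
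\end{lemma}
\begin{proof}
(i) For every unit vector $p$, Cauchy--Schwarz and \eqref{eq:iso} give
$(\E[Z\,p^\top v])^2\le\E[Z^2]/n$.

(ii) For $n=1$, use $|\delta_h|\le2\eta L_0$. Let $n\ge2$. By mollification we
may take $h$ smooth. Let $(v,u)$ be the first two columns of a uniformly random
orthogonal matrix, and travel from $v$ to $-v$ along
$v_\theta=v\cos\theta+u\sin\theta$, with velocity $\dot v_\theta$. Then
\[
\delta_h(x,v)=-\eta\int_0^\pi\nabla h(x+\eta v_\theta)^\top\dot v_\theta\,d\theta .
\]
Multiplying the matrix on the right by a fixed rotation shows that
$(v_\theta,\dot v_\theta)$ has the same law as $(v,u)$. Given $v$, the vector
$u$ is uniform on the unit sphere of $v^\perp$. Apply Cauchy--Schwarz to the
integral, and then \eqref{eq:iso} to the projection of the gradient onto
$v^\perp$:
\[
\E[\delta_h(x,v)^2]\le\pi^2\eta^2\,\E\big[(\nabla h(x+\eta v)^\top u)^2\big]
\le\frac{\pi^2\eta^2L_0^2}{n-1}\le\frac{2\pi^2\eta^2L_0^2}{n}.\qedhere
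\]
\end{proof}

Part (i) bounds the bias of the server's step, and part (ii) bounds its
variance.

\begin{lemma}[Descent inequality]\label{lem:descent}
Under Assumption~\ref{as:main}, if $0<\gamma_r\le1/L$ and
$\varepsilon_r<\infty$ for all $r$, then
\begin{equation}\label{eq:descent}
\E\|\nabla f^\eta(x_r)\|^2\le\frac{2(\Delta_r-\Delta_{r+1})}{\gamma_r}
+L\gamma_r(\sigma^2+\pi^2nL_0^2)
+(1+2nL\gamma_r)\frac{nL_y^2\varepsilon_r}{\eta^2}.
\end{equation}
\end{lemma}
\begin{proof}
Put $p=\nabla f^\eta(x_r)$, $\bar G=\E_r[G_r]$, and $V=\E_r\|G_r-\bar G\|^2$.
By Lemma~\ref{lem:smooth}, $f^\eta$ is $L$-smooth. Since $L\gamma_r\le1$,
\begin{align}
\E_r[f^\eta(x_{r+1})]-f^\eta(x_r)
&\le-\gamma_rp^\top\bar G+\tfrac{L\gamma_r^2}2(\|\bar G\|^2+V)\notag\\
&\le\tfrac{\gamma_r}2\big(-\|p\|^2+\|\bar G-p\|^2+L\gamma_rV\big).\label{eq:step}
\end{align}
Write $g_{i,r}=\frac n{2\eta}(\delta_{F_i}(x_r,v_{i,r})+e_i)v_{i,r}$. The
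scalar $e_i$ is the difference of two evaluation errors of $f_2$, so
Assumption~\ref{as:main}(i) gives $\E[e_i^2]\le4L_y^2\varepsilon_{i,r}$. By
Lemma~\ref{lem:smooth}, $\bar G-p=\frac1m\sum_i\frac n{2\eta}\E_r[e_iv_{i,r}]$.
Convexity of $\|\cdot\|^2$ and Lemma~\ref{lem:sphere}(i), applied under $\E_r$,
yield
\[
\E\|\bar G-p\|^2\le nL_y^2\varepsilon_r/\eta^2 .
\]
Next, $\xi_r$ is independent of the $g_{i,r}$ under $\E_r$. Thus
Lemma~\ref{lem:sphere}(ii) yields
\[
\E[V]\le\sigma^2+\frac1m\sum_i\frac{n^2}{2\eta^2}
\E\big[\delta_{F_i}(x_r,v_{i,r})^2+e_i^2\big]
\le\sigma^2+\pi^2nL_0^2+\frac{2n^2L_y^2\varepsilon_r}{\eta^2}.
\]
Take expectations in \eqref{eq:step} and insert these two bounds. This shows by
induction that every $\Delta_r$ is finite, and it gives \eqref{eq:descent}.
\end{proof}

To state the result we use the constants of \cite[Theorem~1]{QKY}, unchanged:
\[
\Theta_1=4L(|\E[f^\eta(x_0)]|+|f_*^\eta|),\quad
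\Theta_2=64\sqrt{2\pi}\,nL_0^2+4\sigma^2,\quad
\Theta_3=6n^2L_y^2/\eta^2 .
\]
As there, $\mathcal O(\cdot)$ in the complexity bounds hides $L_1$, $L_y$,
$\sigma$, $\Delta_0$, and the client constants.

\begin{theorem}[Rate and complexity of ZO-HFL]\label{thm:main}
Suppose that Assumption~\ref{as:main} holds and that the client stepsizes are
as in Proposition~\ref{prop:client}.

\noindent(i) {\bf[Client error]} For any numbers $H_{i,r}$ of local steps,
$\varepsilon_{i,r}\le\kappa_i/(H_{i,r}+\Gamma)$.

For the remaining parts, take $H_{i,r}=\lceil\tau_i\sqrt{r+1}\rceil$ with
$\tau_i\ge1$, and draw $r^*$ uniformly from $\{0,\dots,R-1\}$. Put
$\kappa=\frac1m\sum_i\kappa_i/\tau_i$, $\Theta=\Theta_2+\kappa\Theta_3$, and
\[
A=4L\Delta_0+\frac{\sigma^2+\pi^2nL_0^2}2+\frac{2\kappa nL_y^2}{\eta^2},
\qquad B=\frac{2\kappa n^2L_y^2}{\eta^2}.
\]

\noindent(ii) {\bf[Error bounds]} If $\gamma_r=1/(2L\sqrt R)$, then
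\begin{equation}\label{eq:const}
\E\|\nabla f^\eta(x_{r^*})\|^2\le\frac A{\sqrt R}+\frac BR
\le\frac{\Theta_1+\Theta_2+\kappa\Theta_3}{\sqrt R}.
\end{equation}
If $\gamma_r=1/(4L\sqrt{r+1})$, then
\begin{equation}\label{eq:dimin}
\E\|\nabla f^\eta(x_{r^*})\|^2\le\frac{8L\max_{r<R}\Delta_r+\Theta/2}{\sqrt R}
\le\frac{2\Theta_1+(3+\ln R)\Theta/4}{\sqrt R}.
\end{equation}

\noindent(iii) {\bf[Communication complexity]} For $0<\epsilon\le1$, choose
$R=\lceil\max\{4,\,4A^2/\epsilon^2,\,2B/\epsilon\}\rceil$ and
$\gamma_r=1/(2L\sqrt R)$. Then $\gamma_r\le1/(4L)$,
$\E\|\nabla f^\eta(x_{r^*})\|^2\le\epsilon$, and
\[
R=\mathcal O\Big(\big(1+\tfrac{L_0\sqrt n}\eta+nL_0^2+\tfrac n{\eta^2}\big)^2
\epsilon^{-2}+\tfrac{n^2}{\eta^2}\,\epsilon^{-1}\Big).
\]
In particular, $R=\mathcal O(M^2\epsilon^{-2})$ with
$M=1+\frac{L_0\sqrt n}\eta+nL_0^2+\frac{n^2}{\eta^2}$.

\noindent(iv) {\bf[Iteration complexity]} With the choices in (iii),
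$K_i\triangleq\sum_{r<R}H_{i,r}\le2\tau_iR^{3/2}=\mathcal O(M^3\epsilon^{-3})$.
\end{theorem}

\begin{proof}
(i) This is Proposition~\ref{prop:client} at $t=H_{i,r}$.

(ii) By (i), $\varepsilon_r\le\kappa/\sqrt{r+1}$. We also have
$\sum_{r<R}(r+1)^{-1/2}\le2\sqrt R$ and $4L\Delta_0\le\Theta_1$. For the
constant stepsize, average \eqref{eq:descent} over $r<R$. The first term
telescopes and $\Delta_R\ge0$, which gives $A/\sqrt R+B/R$. Comparing term by
term, $A+B\le\Theta_1+\Theta_2+\kappa\Theta_3$. This proves \eqref{eq:const}.

For the diminishing stepsize, $1+2nL\gamma_r\le3n/2$, so \eqref{eq:descent}
implies
\begin{equation}\label{eq:dstep}
0\le\E\|\nabla f^\eta(x_r)\|^2
\le8L\sqrt{r+1}\,(\Delta_r-\Delta_{r+1})+\frac\Theta{4\sqrt{r+1}} .
\end{equation}
Summation by parts gives
\[
\sum_{r<R}\sqrt{r+1}\,(\Delta_r-\Delta_{r+1})
\le\sum_{r<R}(\sqrt{r+1}-\sqrt r)\Delta_r\le\sqrt R\max_{r<R}\Delta_r ,
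\]
and the first inequality in \eqref{eq:dimin} follows. By \eqref{eq:dstep},
$8L(\Delta_{r+1}-\Delta_r)\le\frac{\Theta}{4(r+1)}$. Hence
$8L\max_{r<R}\Delta_r\le2\Theta_1+(1+\ln R)\Theta/4$, which gives the second.

(iii) Each of $A/\sqrt R$ and $B/R$ is at most $\epsilon/2$. The order of $R$
follows by substituting $L=L_1+L_0\sqrt n/\eta$ in $A$.

(iv) Each of the $R$ summands is at most $2\tau_i\sqrt R$.
\end{proof}

\begin{remark}[Comparison with the printed statement]\label{rem:compare}
Theorem~\ref{thm:main} departs from \cite[Theorem~1]{QKY} in three respects.

\noindent(a) {\it Server stepsize.} In \cite{QKY}, the bound
$(\Theta_1+\Theta_2+\Theta_3)/\sqrt R$ is claimed for
$\gamma_r=1/(4L\sqrt{r+1})$. The proof treats
$\sum_r(\Delta_r-\Delta_{r+1})/\gamma_r$ as a telescoping sum although
$\gamma_r$ varies. Proposition~\ref{prop:lower} shows that the claim itself
fails, and that the order $\ln R/\sqrt R$ in \eqref{eq:dimin} is sharp. By
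\eqref{eq:dimin}, this stepsize does achieve $\mathcal O(1/\sqrt R)$ whenever
$\Delta_r$ stays bounded. Our parts (iii) and (iv) need no such condition, and
they respect the requirement $\gamma_r\le1/(4L)$ of \cite{QKY}.

\noindent(b) {\it Client stepsize.} The printed theorem asks only that
$\tilde\gamma_i>0$, but its proof divides by $\mu_i\tilde\gamma_i-1$ and needs
this to be positive. Our weaker condition $a=\mu_i\tilde\gamma_i>\frac12$
cannot be relaxed. Indeed, take $h_i=\mu_iy^2/2$ on $Y_i=\R$ with gradient
noise $\pm\sigma_i\ne0$. Then \eqref{eq:rec} is an equality. For $a\le\frac12$
it gives $s\,d_{t+1}\ge(s-1)d_t+\tilde\gamma_i^2\sigma_i^2/s$, so
$t\,d_t\to\infty$.

\noindent(c) {\it Suppressed constants.} The proof in \cite{QKY} sets the
constant in $\varepsilon_{i,r}=\mathcal O(1/H_{i,r})$ equal to $1$. Under that
normalization, or whenever $\tau_i\ge\kappa_i$ for all $i$, we have
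$\kappa\le1$, and \eqref{eq:const} gives the printed right-hand side. The
summand $1$ in $M$ accounts for $L_1\Delta_0+\sigma^2$, which \cite{QKY} omits
from its complexity displays.
\end{remark}

\section{Concluding Remarks}
The analysis of {\bf ZO-HFL} reduces to one induction for the clients and one
descent inequality for the server. Isotropy and Cauchy--Schwarz supply every
dimension-dependent estimate in that inequality. Treating the clients' error as
a scalar multiple of the random direction shortens the proof and also improves
the complexity. A constant server stepsize gives the rate $1/\sqrt R$, whereas
the worst-case rate of the diminishing stepsize is $\ln R/\sqrt R$.

\section{Appendix}
The next lemma is known: see \cite{FKM} for the formula and \cite{YNS,QKY} for
the constant. Lemma~\ref{lem:sphere}(i) gives the constant in one line.

\begin{lemma}[Smoothing over a ball]\label{lem:smooth}
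If $h$ is $L_0$-Lipschitz and $v$ is uniform on $\mathbb S$, then $h^\eta$ is
$C^1$, $\nabla h^\eta(x)=\frac n{2\eta}\E[\delta_h(x,v)v]$, and $\nabla h^\eta$
is $(L_0\sqrt n/\eta)$-Lipschitz.
\end{lemma}
\begin{proof}
The area of $\mathbb S$ is $n$ times the volume of $\mathbb B$. For smooth $h$,
the divergence theorem therefore gives
$\nabla h^\eta(x)=\frac n\eta\E[h(x+\eta v)v]$. Averaging over $v$ and $-v$
gives the stated formula. It extends to Lipschitz $h$ by mollification, since
both $h^\eta$ and the right-hand side converge uniformly. Finally, apply
Lemma~\ref{lem:sphere}(i) to $Z=\delta_h(x,v)-\delta_h(x',v)$, for which
$|Z|\le2L_0\|x-x'\|$.
\end{proof}

\noindent{\bf An example in which the logarithm is necessary.} This example is
not used in the proof of Theorem~\ref{thm:main}. It justifies the correction in
Remark~\ref{rem:compare}(a). Its constants are not optimized.

\begin{proposition}\label{prop:lower}
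Let $J\ge0$ be an integer, $R=6400\cdot36^J$, and $\eta>0$. There is an
instance satisfying Assumption~\ref{as:main} with $n=L=\sigma=1$, $L_0=L_y=0$,
and $f^\eta(x_0)=f^\eta_*=0$, on which the stepsize $\gamma_r=1/(4\sqrt{r+1})$
gives
\[
\E\|\nabla f^\eta(x_{r^*})\|^2\ge\frac{J+1}{35000\sqrt R}
\ge10^{-6}\,\frac{\ln R}{\sqrt R}.
\]
Since $\Theta_1+\Theta_2+\Theta_3=4$ for every $J$, the bound in
\cite[Theorem~1(ii)]{QKY} fails for large $J$, even after multiplication by any
fixed constant.
\end{proposition}
\begin{proof}
{\it The instance.} Take $f_2\equiv0$ and any admissible clients, so that
$f^\eta=f_1$. Put $\rho=16/\sqrt R\le\frac15$. Let $\phi:[1,6]\to[0,1]$ be the
piecewise linear function through
\[
(1,0),\quad(2,1),\quad(3,\rho),\quad(5,\rho),\quad(6,0).
\]
Define $f_1=0$ on $(-\infty,1]$ and $f_1'(6^kz)=6^k\phi(z)$ for $z\in[1,6]$ and
integers $k\ge0$. Then $f_1\ge0$ and $f_1'$ is $1$-Lipschitz. Let
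$\tilde f_1(x,\xi)=f_1(x)+\xi q(x)$, where $q'(x)=\max\{1-|x|,0\}$. Let $\xi$
take each of the values $\pm\sqrt R$ with probability $\frac1{2R}$, and be $0$
otherwise. The gradient noise is centered, has variance at most $1$, and
vanishes for $x\ge1$. Start at $x_0=0$, where the iterates remain until the
first nonzero sample.

{\it The jump.} For $0\le k\le J$, let $E_k$ be the event that the first
nonzero sample is $\xi_{j-1}=-\sqrt R$ for some $j$ with
$16\cdot36^{J-k}\le j\le25\cdot36^{J-k}$. These events are disjoint. Every such
$j$ is at most $R/256$, so it has probability
$\frac1{2R}(1-\frac1R)^{j-1}\ge\frac1{3R}$. Hence
\[
\mathbb P(E_k)\ge\frac{9\cdot36^{J-k}}{3R}=\frac3{6400}\,36^{-k}.
\]

{\it The descent.} On $E_k$, put $z_r=x_r/6^k$ for $r\ge j$. Since
$x_j=\sqrt R/(4\sqrt j)$, we have $z_j\in[4,5]$. Because $0\le\phi(z)\le z-1$,
the sequence is nonincreasing, stays in $[1,5]$, and obeys
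$z_{r+1}=z_r-\gamma_r\phi(z_r)$. Moreover $z_R<2$. Otherwise
$\phi(z_r)\ge\rho$ throughout, and $z_j-z_R\ge(R-j)\rho/(4\sqrt R)>3$, a
contradiction.

Let $s>j$ be the first index with $z_s\le3$. Then
\[
1\le z_j-z_s=\rho\sum_{r=j}^{s-1}\gamma_r\le\rho\sqrt s/2,
\]
so $\gamma_{s-1}=1/(4\sqrt s)\le2/\sqrt R$. The sequence thus moves from
$z_{s-1}>3$ to $z_R<2$ in steps of length at most $2/\sqrt R$. Consequently
$z_r\in[2,\frac52]$ for at least $\sqrt R/4$ indices $r<R$ (note that
$\sqrt R/4$ is an integer). At these indices $f_1'(x_r)\ge6^k/2$. Summing over
the events,
\[
\frac1R\sum_{r<R}\E[f_1'(x_r)^2]
\ge\frac1R\sum_{k=0}^J\frac{3\cdot36^{-k}}{6400}\cdot\frac{\sqrt R}4\cdot
\frac{36^k}4\ge\frac{J+1}{35000\sqrt R}.
\]
Finally, $\ln R\le9(J+1)$.
\end{proof}

\end{document}
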